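# A Short Proof of Non-convex Convergence for Robust Optimization over Multiple Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the main theorem of Qian et al. (2019), which gives an $\mathcal O(1/T^{1/3})$ rate for training a smooth non-convex model against an adversarial distribution over domains. We show that a single covariance bound controls both the movement and the regret of the distribution. It replaces the chain of KL-divergence estimates in the original analysis, and the rate follows from two telescoping sums. The original analysis also treats only a fixed comparison distribution, although the theorem places the maximum over distributions inside the expectation. By putting weights in the same telescoping sum, we obtain the theorem as stated, with its step-sizes and constants, for every number of iterations.

## 1 Introduction

A model that serves several domains is often judged by its worst domain. Qian et al. (2019) train such a model with stochastic gradient descent (SGD), while a multiplicative update moves weight toward the domains with large loss. Their main result (their Theorem 1) covers smooth non-convex losses. It bounds the average squared gradient of the model and the average regret of the distribution by $\mathcal O(1/T^{1/3})$.

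Their proof needs two facts about the multiplicative update. The regret bound comes from a KL-divergence identity, a Hoeffding inequality in each coordinate, and a logarithmic inequality that recombines the coordinates. The bound on the movement of the distribution comes from Pinsker's inequality and a second use of the one-step regret estimate. The outcome controls the largest expected regret, $\max E$. The theorem asserts a bound on $E\max$, which can be larger because the best distribution in hindsight depends on the mini-batches.

In this work, we read both facts off one derivative. Lemmas 1 and 2 below recover everything that the original proof establishes, and they already give the $\mathcal O(1/T^{1/3})$ rate for $E\max$. A last step, which has no counterpart in the original proof, gives the stated constant for $E\max$. Table 1 compares the two arguments.

**Table 1:** The two analyses of the non-convex problem.

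| | Qian et al. (2019) | This work |
|---|---|---|
| Regret in one step | KL identity, coordinatewise Hoeffding bound, recombination | Covariance bound |
| Movement in one step | Pinsker's inequality and the regret estimate | The same covariance bound |
| Cost of movement | $\eta_p\gamma^2/2$ | $\eta_p\gamma^2/4$ |
| Regret that is bounded | $\max E$ | $E\max$, as in the theorem |

## 2 Related Work

The closest work is Qian et al. (2019), and we know of no other proof of their theorem. We keep their descent argument for the model, which adapts that of Ghadimi and Lan (2013). Other analyses of non-convex concave problems (Rafique et al. 2018; Lin, Jin, and Jordan 2020) concern different algorithms and measure stationarity through the maximal loss.

The tools behind Lemma 1 are classical. Sorin (2009) and Kwon and Mertikopoulos (2017) derive regret bounds by interpolating the multiplicative update in continuous time. Bounding a variance along an exponential tilt is the textbook proof of Hoeffding's lemma (Boucheron, Lugosi, and Massart 2013), and the same covariance matrix gives the Lipschitz property of softmax (Gao and Pavel 2017). Here one such calculation serves both halves of the theorem.

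The usual way to move a maximum inside an expectation is the auxiliary sequence of Nemirovski et al. (2009). Zhang et al. (2023) apply their analysis to multiple domains with convex losses and discuss dependence issues in earlier proofs. That route enlarges the constant. We use a second moment instead, together with the inequality of Samuelson (1968), whose one-line proof is included.

## 3 Robust Optimization over Multiple Domains

There are $K\ge2$ finite data sets. Let $f_k(W)$ be the average of a non-negative loss over the $k$-th set, and write $\mathbf f=(f_1,\dots,f_K)^\top$. With $\Delta$ the probability simplex, the problem is
$$\min_W\max_{\mathbf p\in\Delta}\ \mathcal L(\mathbf p,W)=\mathbf p^\top\mathbf f(W).$$

**Algorithm 1** (Qian et al. 2019). Start from a model $W_1$ and the uniform distribution $\mathbf p_1$. For $t=1,\dots,T$:

1. Draw a fresh, independent mini-batch from each domain. Let $\hat f_k^t$ be the average loss on the $k$-th batch.
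2. Set $W_{t+1}=W_t-\eta_w\hat g_t$, where $\hat g_t=\sum_kp_{t,k}\nabla\hat f_k^t(W_t)$.
3. Set $p_{t+1,k}\propto p_{t,k}\exp(\eta_p\hat f_k^t(W_t))$.

As in the source, we assume that $\|\nabla\hat f_k^t(W_t)\|_F\le\sigma$ and $\|\hat{\mathbf f}^t(W_t)\|_2\le\gamma$ always hold. We also assume that the loss is $L$-smooth, so that
$$f_k(W')\le f_k(W)+\langle\nabla f_k(W),W'-W\rangle+\tfrac L2\|W'-W\|_F^2 .$$
The source's bound on $\|W\|_F$ is not needed. We write $\mathcal L_1=\mathcal L(\mathbf p_1,W_1)$ for the initial value, which the source denotes by $\mathcal L(\mathbf p_0,W_0)$.

Let $E_t$ denote expectation given the batches before iteration $t$, and put
$$\mathbf x_t=\hat{\mathbf f}^t(W_t),\qquad \mathbf y_t=\mathbf f(W_t),\qquad \boldsymbol\xi_t=\mathbf y_t-\mathbf x_t,\qquad g_t=\nabla_W\mathcal L(\mathbf p_t,W_t).$$
Then $E_t\boldsymbol\xi_t=0$ and $E_t\hat g_t=g_t$. The vectors $\mathbf x_t,\mathbf y_t$ are non-negative and have norm at most $\gamma$. The regret against domain $k$ is
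$$R_k=\sum_{t=1}^T\big(y_{t,k}-\mathbf p_t^\top\mathbf y_t\big).$$
By linearity, $\max_kR_k=\max_{\mathbf p\in\Delta}\sum_t\mathcal L(\mathbf p,W_t)-\sum_t\mathcal L(\mathbf p_t,W_t)$.

The next lemma is the only property of the multiplicative update that we use. The proofs are collected in the appendix.

**Lemma 1.** *For every non-negative vector $\mathbf y$ and every $k$,*
$$(\mathbf p_{t+1}-\mathbf p_t)^\top\mathbf y\le\frac{\eta_p}4\|\mathbf x_t\|_2\|\mathbf y\|_2,\tag{1}$$
$$x_{t,k}-\mathbf p_t^\top\mathbf x_t\le\frac1{\eta_p}\log\frac{p_{t+1,k}}{p_{t,k}}+\frac{\eta_p}8\|\mathbf x_t\|_2^2.\tag{2}$$

### 3.1 Non-convexity

Summing (1) controls the model, and summing (2) controls the distribution.

**Lemma 2.** *For any positive step-sizes, let $B=\frac{\log K}{\eta_p}+\frac{T\eta_p\gamma^2}8$. Then*
$$\sum_tE\|g_t\|_F^2\le\frac{\mathcal L_1}{\eta_w}+\frac{T\eta_p\gamma^2}{4\eta_w}+\frac{TL\eta_w\sigma^2}2,\tag{3}$$
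$$\max_kE[R_k]\le B,\qquad E[\max_kR_k]\le B+\gamma\sqrt T.\tag{4}$$

Taking $\eta_w\asymp T^{-1/3}$ and $\eta_p\asymp T^{-2/3}$ gives both rates. The full statement, with the original constants, is the following.

**Theorem 1** (stated by Qian et al. 2019). *Let $A=\sqrt{2\gamma\sqrt{2\log K}}$, and run Algorithm 1 with*
$$\eta_w=\frac A{\sigma\sqrt L}T^{-1/3},\qquad \eta_p=\frac{2\sqrt{2\log K}}\gamma T^{-2/3}.$$
*For every $T\ge1$,*
$$E\Big[\frac1T\sum_t\|\nabla_W\mathcal L(\mathbf p_t,W_t)\|_F^2\Big]\le\Big(\frac{\mathcal L_1}A+A\Big)\sigma\sqrt L\,T^{-1/3},\tag{5}$$
$$E\Big[\frac1T\sum_t\mathcal L(\mathbf p_t,W_t)\Big]\ge E\Big[\max_{\mathbf p\in\Delta}\frac1T\sum_t\mathcal L(\mathbf p,W_t)\Big]-\frac{\gamma\sqrt{\log K}}{\sqrt2}T^{-1/3}.\tag{6}$$

**Remark.** Substituting the step-sizes into Lemma 2 gives (5), and it gives (6) with the maximum outside the expectation. This is as far as the original proof goes. The same substitution gives (6) itself for large $T$, since $\sqrt T=o(T^{2/3})$.

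### 3.2 Trade Noise for Bias

To obtain (6) for every $T$, we must reduce the noise term in (4). The regret in one iteration can be bounded in two ways. Inequality (2) involves the sampling noise. The trivial bound
$$y_{t,k}-\mathbf p_t^\top\mathbf y_t\le(1-p_{t,k})\,y_{t,k}\le(1-p_{t,k})\|\mathbf y_t\|_2\tag{7}$$
does not. We average the two, giving (7) more weight near the end of the run, and the result still telescopes. The weights appear only in the analysis.

**Remark.** The source samples from each domain at random, and Algorithm 1 makes explicit the usual reading that these draws are independent. Independence between domains is used only in this step. Lemmas 1 and 2 hold without it.

## 4 Conclusion

One covariance bound and two telescoping sums give the convergence rate of Algorithm 1 for non-convex losses. Weighting the second sum gives the stated constant with the maximum inside the expectation. The regularized and oracle-based variants in Qian et al. (2019) use different updates and are not treated here.

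## Appendix

### Proof of Lemma 1

Define $\mathbf p(s)\in\Delta$ by $p_k(s)\propto p_{t,k}e^{sx_{t,k}}$, so that $\mathbf p(0)=\mathbf p_t$ and $\mathbf p(\eta_p)=\mathbf p_{t+1}$. Differentiation gives
$$\frac d{ds}\log p_k(s)=x_{t,k}-\mathbf p(s)^\top\mathbf x_t,$$
and therefore
$$\frac d{ds}\,\mathbf p(s)^\top\mathbf y=\operatorname{Cov}_{k\sim\mathbf p(s)}(x_{t,k},y_k)\le\tfrac14\|\mathbf x_t\|_2\|\mathbf y\|_2 .$$
The last step is Cauchy–Schwarz, because a variable with values in $[0,c]$ has variance at most $c^2/4$. Integrating over $[0,\eta_p]$ proves (1).

Taking $\mathbf y=\mathbf x_t$ and integrating only up to $s$ shows that
$$\frac d{ds}\log p_k(s)\ge x_{t,k}-\mathbf p_t^\top\mathbf x_t-\frac s4\|\mathbf x_t\|_2^2 .$$
Integrating this over $[0,\eta_p]$ proves (2). ∎

### Proof of Lemma 2

Smoothness and $\|\hat g_t\|_F\le\sigma$ give
$$\eta_wE\|g_t\|_F^2\le E\big[\mathcal L(\mathbf p_t,W_t)-\mathcal L(\mathbf p_t,W_{t+1})\big]+\tfrac12L\eta_w^2\sigma^2 .$$
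By (1), the bracketed differences sum to
$$\mathcal L_1-\mathcal L(\mathbf p_T,W_{T+1})+\sum_{t<T}(\mathbf p_{t+1}-\mathbf p_t)^\top\mathbf y_{t+1}\le\mathcal L_1+\tfrac14T\eta_p\gamma^2 .$$
This proves (3).

Summing (2) and using $p_{T+1,k}/p_{1,k}\le K$ gives
$$R_k\le B+\sum_t\xi_{t,k}-\sum_t\mathbf p_t^\top\boldsymbol\xi_t .$$
Both sums have mean zero, which proves the first half of (4). For the second half, martingale differences are orthogonal and $E_t\|\boldsymbol\xi_t\|_2^2\le E_t\|\mathbf x_t\|_2^2\le\gamma^2$. Hence $E\max_k\sum_t\xi_{t,k}\le E\|\sum_t\boldsymbol\xi_t\|_2\le\gamma\sqrt T$. ∎

### Proof of Theorem 1

The step-sizes satisfy $\eta_p\gamma^2=L\sigma^2\eta_w^2$. The right side of (3), divided by $T$, therefore equals
$$\Big(\frac{\mathcal L_1}{AT^{1/3}}+\frac34A\Big)\sigma\sqrt L\,T^{-1/3},$$
and (5) follows.

For (6), divide $\mathbf x_t,\mathbf y_t$ by $\gamma$ and use the step-size $\eta=\gamma\eta_p$. This leaves $\mathbf p_t$ unchanged, so we may take $\gamma=1$. Since $\frac{\log K}\eta=\frac\eta8T^{4/3}$, the claim becomes
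$$E\max_kR_k\le\sqrt{\tfrac12\log K}\;T^{2/3}=\frac\eta8\cdot2T^{4/3}.\tag{8}$$

**Two elementary bounds.** Let $\alpha_t=\|\mathbf y_t\|_2\in[0,1]$. Given the past, let $u_k$ be the largest possible value of $x_{t,k}$. The batches are independent, so $\mathbf u$ is a possible value of $\mathbf x_t$, and $\|\mathbf u\|_2\le1$. Thus
$$E_t\|\mathbf x_t\|_2^2\le\mathbf u^\top\mathbf y_t\le\alpha_t,\qquad E_t\|\boldsymbol\xi_t\|_2^2\le\alpha_t(1-\alpha_t).\tag{9}$$

Next, put $b=40/49$. On $(0,1]$, the function $\log\frac1p-\frac2b(1-p)^2$ has derivative $-\frac{(7p-2)(7p-5)}{10p}$. Its minimum is therefore at $p=1$ or $p=2/7$, where its values are $0$ and $\log\frac72-\frac54>0$. Together with the AM–GM inequality, this gives, for $z\ge0$ and $d>0$,
$$(1-p)z\le z\sqrt{\frac b2\log\frac1p}\le\frac d\eta\log\frac1p+\frac\eta8\cdot\frac{bz^2}d.\tag{10}$$
If $T=1$, then (7) and the first inequality in (10) already give (8). From now on, let $T\ge2$.

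**Telescoping.** For $0\le t\le T$, set $\lambda_t=1-\frac1{3(T-t)+1}$. These weights decrease to $\lambda_T=0$ and satisfy
$$\frac{(1-\lambda_t)^2}{\lambda_{t-1}-\lambda_t}=\frac43-\lambda_t .$$
Fix $k$ and write $\phi_t=\frac1\eta\log\frac1{p_{t,k}}$. Add $\lambda_t$ times (2) to $1-\lambda_t$ times (7). Then apply (10) with $p=p_{t,k}$, $z=(1-\lambda_t)\alpha_t$ and $d=\lambda_{t-1}-\lambda_t$. The result is
$$y_{t,k}-\mathbf p_t^\top\mathbf y_t\le\lambda_{t-1}\phi_t-\lambda_t\phi_{t+1}+\lambda_t(\xi_{t,k}-\mathbf p_t^\top\boldsymbol\xi_t)+\frac\eta8\Big[\lambda_t\|\mathbf x_t\|_2^2+b\big(\tfrac43-\lambda_t\big)\alpha_t^2\Big].$$
Sum over $t$, maximize over $k$, and take expectations. With $\mathbf M=\sum_t\lambda_t\boldsymbol\xi_t$ and (9), we get
$$E\max_kR_k\le\lambda_0\frac{\log K}\eta+E\max_kM_k+\frac\eta8\sum_tE\Big[\lambda_t\alpha_t+b\big(\tfrac43-\lambda_t\big)\alpha_t^2\Big].\tag{11}$$

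**Noise.** Let $\bar M$ be the average of the coordinates of $\mathbf M$, and let $\kappa=1-1/K$. By Cauchy–Schwarz,
$$M_k-\bar M=(\mathbf e_k-\mathbf 1/K)^\top(\mathbf M-\bar M\mathbf 1)\le\sqrt\kappa\,\|\mathbf M-\bar M\mathbf 1\|_2 .$$
The coordinates of $\mathbf M$ are centered and uncorrelated, so $E\bar M=0$ and $E\|\mathbf M-\bar M\mathbf 1\|_2^2=\kappa E\|\mathbf M\|_2^2$. Apply (10) with $p=1/K$ and $d=b/4$, and then (9), to obtain
$$E\max_kM_k\le\kappa\sqrt{E\|\mathbf M\|_2^2}\le\frac b4\cdot\frac{\log K}\eta+\frac\eta8\sum_t4\lambda_t^2\,E[\alpha_t(1-\alpha_t)].$$
Substituting this into (11) gives
$$E\max_kR_k\le\frac\eta8\Big[\big(\lambda_0+\tfrac b4\big)T^{4/3}+\sum_{t=1}^T\max_{\alpha\in[0,1]}Q(\lambda_t,\alpha)\Big],\tag{12}$$
where
$$Q(\lambda,\alpha)=\lambda\alpha+b\big(\tfrac43-\lambda\big)\alpha^2+4\lambda^2\alpha(1-\alpha).$$

**The constant.** To deduce (8), it remains to show that the sum in (12) is at most
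$$G(T)=\big(2-\lambda_0-\tfrac b4\big)T^{4/3}=\Big(\frac{39}{49}+\frac1{3T+1}\Big)T^{4/3}.$$
Read backwards from $t=T$, the weights are $0,\frac34,\frac67,\dots$. Each maximum is that of a quadratic in $\alpha$:

| $\lambda$ | $0$ | $3/4$ | $6/7$ | $1$ |
|---|---|---|---|---|
| $Q(\lambda,\alpha)\le$ | $1.09\alpha^2$ | $3\alpha-1.773\alpha^2$ | $3.8\alpha-2.55\alpha^2$ | $5\alpha-3.725\alpha^2$ |
| $\max_\alpha Q\le$ | $1.09$ | $1.27$ | $1.42$ | $1.68$ |

Since $Q$ is convex in $\lambda$, the bound $1.68$ holds for every $\lambda\in[0,1]$. For $T=2,3,4$, the sum is thus at most $2.36$, $3.78$ and $5.46$, whereas $G(T)$ exceeds $2.365$, $3.87$ and $5.54$.

Each further iteration adds at most $1.68$ to the sum. The function $T^{4/3}/(3T+1)$ is increasing, so $G'(T)\ge\frac{52}{49}\,4^{1/3}>1.68$ for $T\ge4$. Hence the sum is at most $G(T)$ for every $T\ge2$, which proves (8) and therefore (6). ∎
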